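# Variance-Optimal Kernelized Off-Policy Evaluation without Known Reward Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance-optimal kernelized inverse propensity score (IPS) estimator of Günther, Semenovich and Wüthrich is never worse than the classical IPS estimator, but it requires the true conditional moments of the rewards. We remove this requirement and determine the cost of doing so. For bounded rewards and any tolerance $\eta>0$, we construct an exactly unbiased estimator whose variance is at most $1+\eta$ times the IPS variance, for every distribution in the model and however poor the moment estimates are. It attains the oracle variance up to the moment estimation error and a term of order $\log\log(1/\eta)/n^2$, and this order is optimal among all unbiased estimators. We also find the exact threshold. Under such a guarantee, variance reduction becomes possible when the expected number of non-zero rewards under the target policy in the sample passes $\log_2\log(1/\eta)$. In particular, the guarantee is compatible with full semiparametric efficiency if and only if $\log\log(1/\eta_n)=o(n)$.

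## 1 Introduction

An insurer who considers a new tariff would like to know its profit before offering it. If past prices were randomized, the IPS estimator of Horvitz and Thompson (1952) estimates this profit without bias. It is noisy, however, because it only uses the customers who happened to be quoted the price that the new tariff prescribes.

Günther, Semenovich and Wüthrich (2026), henceforth GSW, reduce this noise by sharing rewards between prices through a kernel matrix. Their main results concern a weight matrix $W$ and the conditional covariance matrix $\Sigma$ of the per-action IPS terms. The choice $W=\Sigma^{-1}$ is optimal among their kernels and is never worse than IPS. For other choices, they bound the ratio to the IPS variance by the condition number $\kappa(W\Sigma)$. Since $\Sigma$ is unknown, the first statement describes an oracle, and the factor in the second can be arbitrarily large. GSW point out that their guarantee is lost under a misspecified $W$.

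Several lines of work address parts of this problem. Biggs et al. (2021) derive minimum-variance and robust unbiased losses for pricing. Demirer et al. (2019) study the same regression structure as GSW and prove asymptotic efficiency under homoskedasticity. Kallus and Uehara (2019) construct estimators that are asymptotically no worse than IPS under misspecification. Mou et al. (2022, 2023) prove finite-sample bounds with additive remainders. Such remainders do not control the ratio to the IPS variance, which can be arbitrarily close to zero. Mani et al. (2026) show in a related problem that an estimator that is asymptotically harmless can do harm in finite samples.

Exact domination with estimated weights is known for normal samples (Graybill and Deal, 1959). In survey sampling it is impossible, because the Horvitz–Thompson estimator is admissible among unbiased estimators (Godambe and Joshi, 1965; see also Aronow and Lopatto, 2026). We are not aware of an earlier result that quantifies how nearly it can be dominated.

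We call an unbiased estimator *$\eta$-safe* if its variance never exceeds $1+\eta$ times the IPS variance, and we set $L=\log_2\log(1/\eta)$. We contribute three results. First, we replace the factor $\kappa(W\Sigma)$ by $1+\eta$. An explicit damping rule makes the kernel built from arbitrary moment estimates $\eta$-safe, at a cost of $O(L/n^2)$ in variance (Theorem 4.2). Second, we go beyond kernels and hence beyond the oracle of GSW. Any cross-fitted estimator with bounded unbiased summands can be made $\eta$-safe. The cost is $O(\log n/n^2)$ once the expected number of non-zero IPS summands slightly exceeds $L$ (Theorem 5.1). Third, if this number is at most $(1-\delta)L$, no $\eta$-safe estimator gains more than $O(e^{-cL}/n^2)$ over IPS (Theorem 5.2). This holds at every distribution, so the threshold is exact, including the base 2.

Section 2 sets up the model, and Section 3 collects the estimators and benchmarks. Section 4 constructs the safe kernel, and Section 5 establishes the threshold. Section 6 specializes the results to insurance pricing, and Section 7 concludes.

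## 2 Problem formulation

We observe independent tuples $Z_i=(X_i,A_i,R_i)$, $1\le i\le n$, of features, action and reward, with $n\ge5$. The features are i.i.d. in a Euclidean space, and the actions are labeled $1,\dots,d$. Given $X_i=x$ and $A_i=a$, the reward has law $Q(\cdot\mid x,a)$, with mean $\mu_a(x)$, second moment $s_a(x)$ and variance $\sigma_a^2(x)$. The feature distribution and $Q$ together form an *environment* $P$.

Let $D\in\mathbb R^{d\times(q+1)}$ be a known design matrix of full column rank whose first column consists of ones. We assume that

- (i) $A_i$ is drawn from a known logging policy $\widetilde\pi_i(\cdot\mid X_i)$ with all probabilities at least $\varepsilon>0$,
- (ii) $|R_i|\le1$,
- (iii) $\mu(x)$ lies in the column space $\operatorname{col}(D)$ for all $x$,
- (iv) every row of $D$ is a linear combination of the other rows.

Let $\mathcal P$ be the set of environments satisfying (ii) and (iii). Item (iii) is the regression assumption of GSW. Item (iv) holds for polynomial bases of degree $q\le d-2$, and it provides vectors $u^{(a)}$ with $D^\top u^{(a)}=0$ and $u^{(a)}_a=1$. At an action where it fails, the optimal kernel reduces to IPS. The uniform bounds in (i) and (ii) are additional to GSW. Proposition 5.4 shows that (ii) cannot be dropped.

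As in the variance bounds of GSW, the target is a deterministic policy $\pi$ on the logged action space. A subscript $*$ denotes the component $a=\pi(x)$, so the value is $V=\mathbb E[\mu_*(X)]$. We write

$$Y_i(x,a,r)=\frac{r\,\mathbf 1_{\{a=\pi(x)\}}}{\widetilde\pi_i(a\mid x)},\qquad S=\sum_{i=1}^nY_i(Z_i),\qquad \widehat V_{\rm IPS}=\frac Sn .$$

An estimator $T$ is **$\eta$-safe** if

$$\mathbb E_P[T]=V\quad\text{and}\quad \operatorname{Var}_P(T)\le(1+\eta)\operatorname{Var}_P(\widehat V_{\rm IPS})\qquad\text{for all }P\in\mathcal P .$$

Throughout, $0<\eta\le e^{-2}$ and $L=\log_2\log(1/\eta)\ge1$. Positive constants $c,C,C_0,\dots$ depend only on $D$ and $\varepsilon$, and $c,C$ may change between occurrences. We speak of a *common logging policy* if all $\widetilde\pi_i$ equal one $\widetilde\pi$, and we then drop the index $i$.

## 3 Estimation of value

A *score* for observation $i$ is a function $\psi$ with $|\psi|\le B$ and $\mathbb E_P[\psi(Z_i)]=V$ for all $P\in\mathcal P$. The constant $B$ is fixed below. Put $v_i(\psi)=\operatorname{Var}(\psi(Z_i))$. We use three kinds of scores.

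*(1) Inverse propensity score method.* The score is $Y_i$. The Cauchy–Schwarz inequality gives $V^2\le(1-\varepsilon)\mathbb E[Y_i(Z_i)^2]$, so

$$\mathbb E[Y_i(Z_i)^2]\le v_i(Y_i)/\varepsilon .\tag{3.1}$$

*(2) Kernelized method.* Let $\mathcal W(x)=\{w:D^\top w=D^\top e_{\pi(x)}\}$, where $e_a$ is the $a$-th unit vector. For $w(x)\in\mathcal W(x)$, the score is $w_a(x)r/\widetilde\pi_i(a\mid x)$. The smallest variance of this form is

$$v_i^{\rm K}=\mathbb E\Big[\min_{w\in\mathcal W(X)}\sum_a\frac{w_a^2s_a(X)}{\widetilde\pi_i(a\mid X)}\Big]-V^2 .$$

This is the minimization solved by GSW. Their oracle estimator therefore has $\operatorname{Var}(\widehat V_{{\rm K}^*})=n^{-2}\sum_iv_i^{\rm K}$, which we take as the definition if $\Sigma$ is singular.

*(3) Augmented kernelized method.* Following the doubly robust idea (Robins et al., 1994; Demirer et al., 2019), take functions $\widehat\mu_a$ with values in $[-1,1]$ and the score

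$$w(x)^\top\widehat\mu(x)+\frac{w_a(x)\,(r-\widehat\mu_a(x))}{\widetilde\pi_i(a\mid x)} .$$

Its conditional mean is $\mu_*$. Its conditional variance is

$$\sum_a\frac{w_a^2\sigma_a^2}{\widetilde\pi_i(a\mid x)}+\Big[\sum_a\frac{w_a^2(\mu_a-\widehat\mu_a)^2}{\widetilde\pi_i(a\mid x)}-\big(w^\top(\mu-\widehat\mu)\big)^2\Big],\tag{3.2}$$

and the bracket is non-negative. The resulting benchmark is

$$v_i^{\rm eff}=\operatorname{Var}(\mu_*(X))+\mathbb E\Big[\min_{w\in\mathcal W(X)}\sum_a\frac{w_a^2\sigma_a^2(X)}{\widetilde\pi_i(a\mid X)}\Big]\ \le\ v_i^{\rm K}\ \le\ v_i(Y_i).$$

For $\tau\in(0,\infty)^d$, the minimizer of $F_\tau(w)=\sum_a\tau_aw_a^2$ over $\mathcal W(x)$ is

$$w^\tau=WD(D^\top WD)^{-1}D^\top e_{\pi(x)},\qquad W=\operatorname{diag}(1/\tau_a).$$

Stewart (1989) proved that the matrices $WD(D^\top WD)^{-1}D^\top$ are uniformly bounded over all positive diagonal $W$. Hence $|w^\tau|\le\chi$ for some $\chi=\chi(D)$. Moreover, $w^\tau_*\in[0,1]$, because it is a diagonal entry of the orthogonal projector onto $\operatorname{col}(W^{1/2}D)$. We fix $B=B(D,\varepsilon)\ge1$ so that it bounds the three scores above with weights $w^\tau$, as well as all $|u^{(a)}|/\varepsilon$.

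**Example 3.1.** Take five equally spaced prices, uniform logging and a quadratic basis, as in the simulations of GSW. Let $\pi$ select the highest price. The naive kernel $W=\operatorname{diag}(\widetilde\pi)$ gives $w=(3,-5,-3,9,31)^\top/35$. Let the rewards be Bernoulli with linearly decreasing means $(0.4,0.3,0.2,0.1,0)+\vartheta$. The kernel score has second moment $3/35+31\vartheta/7$, and the IPS score has $5\vartheta$. The kernel is thus worse for $\vartheta<0.15$, and the variance ratio diverges as $\vartheta\downarrow0$.

The next result bounds the effect of inexact moments. It needs neither a condition number nor a lower bound on the variances. Square roots of vectors are taken componentwise.

**Proposition 3.2 (Plug-in bound).** *Let $\widehat s_a$ and $\widehat\sigma_a$ be fixed positive functions. The kernel score with weights $w^\tau$, $\tau_a=\widehat s_a/\widetilde\pi_i(a\mid\cdot)$, satisfies*
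$$v_i(\psi)\le v_i^{\rm K}+C\,\mathbb E\big|\sqrt{\widehat s(X)}-\sqrt{s(X)}\big|^2 .$$
*The augmented score with $\tau_a=\widehat\sigma_a^2/\widetilde\pi_i(a\mid\cdot)$ satisfies*
$$v_i(\psi)\le v_i^{\rm eff}+C\,\mathbb E\big[|\widehat\sigma(X)-\sigma(X)|^2+|\widehat\mu(X)-\mu(X)|^2\big].$$

**Proof.** Let $\tau,\tau'$ be positive, and put $w=w^\tau$, $w'=w^{\tau'}$ and $y=w'-w$. Optimality gives $\sum\tau_aw_ay_a=0=\sum\tau'_aw'_ay_a$. Therefore $F_\tau(w')-F_\tau(w)=\sum\tau_ay_a^2$, and

$$\sum_a(\tau_a+\tau_a')y_a^2=\sum_a(\tau_a-\tau'_a)(w_a+w_a')y_a .$$

The Cauchy–Schwarz inequality yields

$$F_\tau(w')-\min F_\tau\le4\chi^2\sum_a\frac{(\tau_a-\tau_a')^2}{\tau_a+\tau'_a}\le8\chi^2\,\big|\sqrt\tau-\sqrt{\tau'}\big|^2 .$$

This extends to $\tau\ge0$ by replacing $\tau_a$ with $\tau_a+h$ and letting $h\downarrow0$. Apply it for each $x$ with the true and the estimated weights. For the second claim, also bound the bracket in (3.2) by $\chi^2|\widehat\mu-\mu|^2/\varepsilon$. $\square$

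The benchmark $v^{\rm eff}$ is a semiparametric efficiency bound in the sense of Chamberlain (1992). We give the standard Cramér–Rao argument because we allow variances to vanish.

**Proposition 3.3 (Minimal variance).** *Under a common logging policy, every estimator $T$ that is unbiased on $\mathcal P$ has $\operatorname{Var}_P(T)\ge v^{\rm eff}/n$.*

**Proof.** For $\tau_a=\sigma_a^2/\widetilde\pi_a+h$, the vector $w^\tau$ is a bounded rational function of $h>0$. Its limit $w(x)$ at $h=0$ is a bounded measurable minimizer in the definition of $v^{\rm eff}$. The first-order condition says that the vector $y$ with entries $w_a\sigma_a^2/\widetilde\pi_a$ lies in $\operatorname{col}(D)$. Hence $y_*=w^\top y$.

Multiply the law of $X$ by $1+h(\mu_*(x)-V)$ and $Q(dr\mid x,a)$ by $1+hw_a(r-\mu_a)/\widetilde\pi_a$. For small $|h|$ this is an environment in $\mathcal P$ with mean vector $\mu+hy$. At $h=0$, both the derivative of the value and the Fisher information per observation equal $v^{\rm eff}$. Differentiate the unbiasedness identity and apply the Cauchy–Schwarz inequality. $\square$

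To estimate the moments, we use a cyclic form of cross-fitting (Schick, 1986; Chernozhukov et al., 2018). Split the sample into five cyclically ordered blocks, each of size at least $m=\lfloor n/5\rfloor$. The *learning set* of observation $i$ consists of $m$ observations from the next block. Its *validation set* consists of $m$ observations from the block after that.

**Proposition 3.4 (Cross-fitting).** *For each $i$, let $\psi_i$ be a score for observation $i$, chosen measurably from its learning and validation sets. Then $\sum_i\psi_i(Z_i)$ has mean $nV$ and variance $\sum_i\mathbb E[v_i(\psi_i)]$.*

**Proof.** Given all other observations, $\psi_i(Z_i)$ has mean $V$ and variance $v_i(\psi_i)$. Of any two different indices, at least one, say $j$, is not used to choose the score of the other, say $i$. Conditioning on everything except $Z_j$ shows that $\psi_i(Z_i)$ and $\psi_j(Z_j)$ are uncorrelated. $\square$

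From now on, $\widehat\psi_i$ is a score chosen from the learning set alone, and $\widehat V_{\rm PI}=n^{-1}\sum_i\widehat\psi_i(Z_i)$ is the *plug-in estimator*. To pass between logging policies we use

$$\omega_{ij}=\frac{\widetilde\pi_i(A_j\mid X_j)}{\widetilde\pi_j(A_j\mid X_j)}\le\frac1\varepsilon,\qquad \mathbb E[\omega_{ij}f(Z_j)]=\mathbb E[f(Z_i)].\tag{3.3}$$

We also fix $\gamma=\varepsilon/(4B^2)$.

## 4 Safe kernelized controls

### 4.1 Kernel construction

Let $\widehat\psi_i$ be the kernel score of Proposition 3.2, built from arbitrary positive estimates $\widehat s^{(i)}$. Put $G_i=Y_i-\widehat\psi_i$. Since $w_*\in[0,1]$, we have pointwise

$$0\le Y_iG_i=(1-w_*)Y_i^2\le Y_i^2 .\tag{4.1}$$

Thus a small step from IPS towards the kernel does no harm to first order, even if the moments are wrong. It remains to choose the length of the step. Summing over the validation set of $i$, define

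$$N_i=\gamma\sum_j\omega_{ij}Y_i(Z_j)G_i(Z_j),\qquad M_i=\gamma\sum_j\omega_{ij}G_i(Z_j)^2 .$$

Including the factor $\gamma$, all summands lie in $[0,1]$. For $x\in\mathbb R$ and $y\ge0$, let

$$t(x,y)=\theta(x)\min\Big\{1,\frac x{y+1}\Big\},\qquad \theta(x)=\mathbf 1_{\{x\ge15\}}\min\Big\{1,\ \sqrt2\,\Big(\frac{\varepsilon\eta}3\Big)^{2^{-(x-15)/2}}\Big\}.$$

The *damped kernelized IPS estimator* is

$$\widehat V_{\rm D}=\frac1n\sum_{i=1}^n\big(Y_i(Z_i)-t(N_i,M_i)\,G_i(Z_i)\big).$$

The function $t$ increases in $x$ and decreases in $y$. Distinguishing $x<15$ from $x\ge15$, one checks that

$$\theta(x+2)^2\le\sqrt2\,\theta(x)+2\varepsilon\eta/3\qquad\text{for all }x.\tag{4.2}$$

So $\theta$ grows by repeated square roots. It equals one from $x_0=15+2\log_2\big(\log(3/(\varepsilon\eta))/\log\sqrt2\big)$ onwards, and $x_0\le CL$.

### 4.2 Statistical properties

The analysis rests on the following inequalities. The first uses the leave-one-out device from Poisson approximation (Chen, 1975).

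**Proposition 4.1 (Step length).** *Let $(\xi_j,\zeta_j)$ be finitely many independent pairs in $[0,1]^2$. Put $N=\sum\xi_j$, $M=\sum\zeta_j$, $\alpha=\mathbb E[N]$, $\beta=\mathbb E[M]$ and $t=t(N,M)$. Then*
$$\mathbb E[2\alpha t-\beta t^2]\ge-\varepsilon\eta\,\alpha\qquad\text{and}\qquad \mathbb E[2\alpha t-\beta t^2]\ge2\alpha-\beta-\max\{4x_0,96\}.$$

**Proof.** Fix $j$, and let $N'=N-\xi_j$ and $M'=M-\zeta_j$. These are independent of $(\xi_j,\zeta_j)$. By monotonicity,

$$t(N-1,M+1)\le t(N',M'+1)\le t\le t(N'+1,M')\le t(N+1,(M-1)_+).$$

Hence $\mathbb E[\zeta_j]\,\mathbb E[t^2]\le\mathbb E[\zeta_j\,t(N'+1,M')^2]$ and $\mathbb E[\xi_j]\,\mathbb E[t]\ge\mathbb E[\xi_j\,t(N',M'+1)]$. Using the outer bounds and summing over $j$ gives

$$\beta\,\mathbb E[t^2]\le\mathbb E\big[M\,t(N+1,(M-1)_+)^2\big],\qquad \alpha\,\mathbb E[t]\ge\mathbb E\big[N\,t(N-1,M+1)\big].$$

The first claim therefore follows from the pointwise inequality

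$$M\,t(N+1,(M-1)_+)^2\le2N\,t(N-1,M+1)+\varepsilon\eta N.\tag{4.3}$$

For $N<14$ its left side vanishes. Let $N\ge14$ and $\rho=(N+1)/\max\{M,N+1\}$. By (4.2), the left side is

$$M\rho^2\theta(N+1)^2\le(N+1)\rho\,\theta(N+1)^2\le\sqrt2\,(N+1)\rho\,\theta(N-1)+\varepsilon\eta N .$$

On the other hand,

$$t(N-1,M+1)\ge\frac{\theta(N-1)(N-1)}{\max\{M,N+1\}+2}\ge\theta(N-1)\,\rho\,\frac{N-1}{N+3}.$$

Since $2N(N-1)\ge\sqrt2(N+1)(N+3)$ for $N\ge14$, we obtain (4.3).

For the second claim, we bound the mean of

$$\mathcal R=(2\alpha-\beta)-(2\alpha t-\beta t^2)=(1-t)(2\alpha-\beta-\beta t)\le2\alpha .$$

The claim is immediate if $\alpha\le2x_0$ or $\beta\ge2\alpha$. Otherwise, let $H=|N-\alpha|+|M-\beta|+1$. Then $\mathbb E[H^2]\le3(\alpha+\beta+1)\le12\alpha$, and it suffices to show $\mathcal R\le8H^2/\alpha$.

This is clear if $H\ge\alpha/2$ or $t=1$. In the remaining case $N>x_0$, so $N=t(M+1)$. It follows that $|\alpha-\beta t|\le H<\alpha/2$, and in particular $\beta>\alpha/2$. Thus

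$$\mathcal R=2(1-t)(\alpha-\beta t)-\beta(1-t)^2\le(\alpha-\beta t)^2/\beta\le2H^2/\alpha .\qquad\square$$

**Theorem 4.2 (Variance bound without known moments).** *For arbitrary positive estimates $\widehat s^{(i)}$, the estimator $\widehat V_{\rm D}$ is $\eta$-safe. For every $P\in\mathcal P$,*

$$\operatorname{Var}(\widehat V_{\rm D})\le\operatorname{Var}(\widehat V_{\rm PI})+\frac{CL}{n^2}\le\operatorname{Var}(\widehat V_{{\rm K}^*})+\frac Cn\max_i\mathbb E\big|\sqrt{\widehat s^{(i)}(X_i)}-\sqrt{s(X_i)}\big|^2+\frac{CL}{n^2}.$$

**Proof.** Fix $i$ and condition on its learning set. By (3.3), the means of $N_i$ and $M_i$ are $\alpha=m\gamma\,\mathbb E[(Y_iG_i)(Z_i)]$ and $\beta=m\gamma\,\mathbb E[G_i(Z_i)^2]$. As $G_i(Z_i)$ is centered,

$$v_i(Y_i-tG_i)=v_i(Y_i)-\frac{2\alpha t-\beta t^2}{m\gamma}\qquad\text{for all }t\in[0,1].$$

Insert $t=t(N_i,M_i)$ and average over the validation set. By the first inequality of Proposition 4.1, together with (4.1) and (3.1), the result is at most $(1+\eta)v_i(Y_i)$. By the second inequality, it is at most $v_i(\widehat\psi_i)+CL/n$. Now sum over $i$ with Proposition 3.4, and apply Proposition 3.2. $\square$

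The tolerance costs very little: for instance, $\eta=10^{-100}$ gives $L<8$.

## 5 Exact threshold for variance reduction

We now allow arbitrary scores, including the augmented ones, for which (4.1) can fail. What a safe estimator can achieve in an environment $P$ is governed by the expected counts

$$\Lambda_h(P)=\sum_{i=1}^n\mathbb P\big(A_i=\pi(X_i),\ |R_i|>h\big),\qquad h\ge0 .$$

We use the standard Chernoff bounds. If $\Xi$ is a sum of independent variables in $[0,b]$ and has mean $\Lambda$, then for $y>0$

$$\mathbb P(\Xi\ge\Lambda+y)\le e^{-y^2/(2b(\Lambda+y))},\qquad \mathbb P(\Xi\le\Lambda-y)\le e^{-y^2/(2b\Lambda)}.\tag{5.1}$$

### 5.1 Above the threshold

The construction mixes two estimators. The first is safe and gains a small reserve over IPS. The second tracks the plug-in estimator, and its possible loss is covered by that reserve.

**Theorem 5.1 (Full reduction above the threshold).** *For every plug-in estimator $\widehat V_{\rm PI}$ there is an $\eta$-safe estimator $T$ such that, for all $P\in\mathcal P$,*
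$$\operatorname{Var}(T)\le\operatorname{Var}(\widehat V_{\rm PI})+C\,\frac{L+\log n}{n^2},$$
*and*
$$\operatorname{Var}(T)\le\operatorname{Var}(\widehat V_{\rm PI})+C\,\frac{\log n}{n^2}\qquad\text{if }\ \Lambda_{1/n}(P)\ge L+C\big(\sqrt{L\log n}+\log n\big).$$

**Proof.** Let $I_i=\mathbf 1_{\{A_i=\pi(X_i),\,|R_i|>1/n\}}$, $J=\sum_iI_i$, $J_{-i}=J-I_i$ and $\Lambda=\mathbb E[J]=\Lambda_{1/n}(P)$. For integers $j\ge0$,

$$(j+1)\,\mathbb P(J\ge j+1)\le\sum_i\mathbb E[I_i]\,\mathbb P(J_{-i}\ge j)\le\Lambda\,\mathbb P(J\ge j).\tag{5.2}$$

Put $b=9/\varepsilon$ and $k_l=\lceil L\rceil+2+l\Delta$ for $0\le l\le5$. Here $\Delta$ is the smallest positive integer with $\Delta^2\ge24\,b\,k_5\log n$, so $\Delta\le C(\sqrt{L\log n}+\log n)$. For $\Xi$ as in (5.1) and $0\le l\le4$, we get

$$\mathbb P(\Xi\ge k_{l+1})\le n^{-12}\ \text{ if }\Lambda\le k_l,\qquad \mathbb P(\Xi\le k_l)\le n^{-12}\ \text{ if }\Lambda\ge k_{l+1}.\tag{5.3}$$

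*Step 1: the reserve.* Let $G(x,a,r)=u^{(\pi(x))}_ar/\widetilde\pi_1(a\mid x)$. Then $|G|\le B$, $\mathbb E[G(Z_1)]=0$ and $Y_1G=Y_1^2$. Define $f(0)=0$ and $f(j)=\eta^{2^{-j}}$ for $j\ge1$. Set

$$U_0=a_nf(J_{-1})\,G(Z_1),\qquad a_n=\frac{\varepsilon}{B^2n^3},\qquad \bar f=\mathbb E[f(J_{-1})].$$

The function $f$ is increasing, and $f(j)^2\le j(f(j-1)+\eta)$ for $j\ge1$. Leaving out one indicator at a time, as in (5.2), gives $\mathbb E[f(J_{-1})^2]\le\Lambda(\bar f+\eta)$. Since $\mathbb E[I_1]\ge\varepsilon\mathbb E[I_i]$ for all $i$, we also have $\mathbb E[Y_1(Z_1)^2]\ge\varepsilon\Lambda n^{-3}$. Thus $U_0$ is centered, with

$$\operatorname{Cov}(S,U_0)\ge a_n\varepsilon n^{-3}\Lambda\bar f,\qquad \mathbb E[U_0^2]\le a_n\varepsilon n^{-3}\Lambda(\bar f+\eta).$$

By (3.1), $a_n\varepsilon n^{-3}\Lambda\le\operatorname{Var}(S)$. Moreover, $f(j)\ge1/e$ for $j\ge L$. Hence (5.2) gives

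$$e\Lambda\bar f\ge\Lambda\,\mathbb P(J\ge k_0-1)\ge\mathbb P(J\ge k_0).$$

Altogether,

$$\operatorname{Var}(S-U_0)\le(1+\eta)\operatorname{Var}(S)-c_1n^{-6}\,\mathbb P(J\ge k_0).\tag{5.4}$$

*Step 2: aggregation.* We use averaged exponential weights (see Juditsky et al., 2008), with a prior that strongly favors the baseline (cf. Even-Dar et al., 2008). Fix $i$, condition on its learning set, and number its validation set $1,\dots,m$. Let $\ell_j(\psi)=\gamma\omega_{ij}\psi(Z_j)^2$ and

$$\Phi_j=(1-n^{-9})\,e^{-\sum_{l\le j}\ell_l(Y_i)}+n^{-9}\,e^{-\sum_{l\le j}\ell_l(\widehat\psi_i)} .$$

Let $\psi^{(j)}$ be the convex combination of $Y_i$ and $\widehat\psi_i$ with weights proportional to the two terms of $\Phi_{j-1}$. The map $y\mapsto e^{-\gamma\omega_{ij}y^2}$ is concave on $[-B,B]$. Therefore $e^{-\ell_j(\psi^{(j)})}\ge\Phi_j/\Phi_{j-1}$, and $\sum_j\ell_j(\psi^{(j)})\le-\log\Phi_m$.

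By (3.3), $\mathbb E[\ell_j(\psi)]=\gamma(v_i(\psi)+V^2)$ for each fixed score $\psi$, and $\psi^{(j)}$ is independent of $Z_j$. Bound $\Phi_m$ from below by either of its terms. By convexity, $\bar\psi_i=m^{-1}\sum_j\psi^{(j)}$ then satisfies

$$\mathbb E[v_i(\bar\psi_i)]\le\min\big\{v_i(Y_i)+Cn^{-10},\ v_i(\widehat\psi_i)+Cn^{-1}\log n\big\}.\tag{5.5}$$

*Step 3: switching.* Let $\widehat\Lambda_i=m^{-1}\sum_jI_j\sum_{l=1}^n\omega_{lj}$, where $j$ runs over the learning set of $i$. It has mean $\Lambda$ and independent summands in $[0,b]$. So (5.3) applies to $\widehat\Lambda_i$ as well as to $J$. Define

$$g_i=(Y_i-\bar\psi_i)(Z_i)\,\mathbf 1_{\{\widehat\Lambda_i\ge k_4\}},\qquad U=\sum_ig_i,\qquad U_1=\sum_ig_i\,\mathbf 1_{\{J_{-i}\ge k_2\}} .$$

Each $g_i$ is centered given the other observations, so $U$ and $U_1$ are centered. Proposition 3.4 and (5.5) give

$$\operatorname{Var}(S-U)\le\operatorname{Var}(S)+Cn^{-9},\tag{5.6}$$

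$$\operatorname{Var}(S-U)\le n^2\operatorname{Var}(\widehat V_{\rm PI})+C\log n+B^2\sum_i\mathbb P(\widehat\Lambda_i<k_4).\tag{5.7}$$

We claim that

$$\operatorname{Var}(S-U_1)\le\operatorname{Var}(S)+C_1n^{-9}\,\mathbb P(J\ge k_0).\tag{5.8}$$

The variables $S$, $S-U$ and $S-U_1$ have the same mean and are bounded by $Cn$. If two of them agree outside an event $E$, their variances differ by at most $Cn^2\mathbb P(E)$. We distinguish three cases.

- Let $\Lambda\le k_1$. We have $U_1=0$ unless $J\ge k_2$, and (5.2) yields
$$\mathbb P(J\ge k_2)\le\mathbb P(J\ge k_1)\prod_{j=1}^\Delta\frac{k_1}{k_1+j}\le e^{-\Delta^2/(2k_2)}\,\mathbb P(J\ge k_0)\le n^{-12}\,\mathbb P(J\ge k_0).$$
- Let $k_1<\Lambda\le k_3$. We have $U_1=0$ unless some $\widehat\Lambda_i\ge k_4$. This event has probability at most $n^{-11}$.
- Let $\Lambda>k_3$. We have $U_1=U$ unless $J\le k_2$. This event has probability at most $n^{-12}$, and (5.6) applies.

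In the last two cases $\mathbb P(J\ge k_0)\ge1/2$ by (5.3). This proves (5.8).

*Step 4: mixing.* Put $h=\min\{1,C_1/(c_1n^3)\}$ and

$$nT=(1-h)(S-U_1)+h(S-U_0).$$

The variance is convex, so $T$ is $\eta$-safe by (5.4) and (5.8).

If $\Lambda\ge k_5$, the last sum in (5.7) is at most $n^{-11}$, and the third case above applies. Since $h\operatorname{Var}(S-U_0)\le C$, we obtain the second assertion. If $\Lambda<k_5$, then

$$n^2\operatorname{Var}(T)\le2\operatorname{Var}(S)\le2\varepsilon^{-2}(\Lambda+1/n)\le C(L+\log n).$$

The two cases together give the first assertion. $\square$

### 5.2 Below the threshold

Godambe and Joshi (1965) proved admissibility by induction on the number of non-zero responses. We make this idea quantitative. Each induction step loses a square root, which is why a tolerance $\eta$ survives for $L$ steps.

**Theorem 5.2 (No reduction below the threshold).** *Assume a common logging policy, and let $0<\delta<1$. There are $c_\delta,C_\delta>0$, depending only on $\delta$ and $\varepsilon$, such that every $\eta$-safe estimator $T$ satisfies*
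$$\operatorname{Var}_P(T)\ge\operatorname{Var}_P(\widehat V_{\rm IPS})-\frac{C_\delta\,e^{-c_\delta L}}{n^2}\qquad\text{for every }P\in\mathcal P\text{ with }\Lambda_0(P)\le(1-\delta)L .$$

**Proof.** Fix such a $P$. We identify an environment with the law of one observation. The variable $U=nT-S$ is centered in all environments of $\mathcal P$. Put $p(x)=Q(\{r\ne0\}\mid x,\pi(x))$ and $\Gamma=4L/\varepsilon$. Then

$$|\mu_*|\le p,\qquad s_*\le p,\qquad 4n\,\mathbb E[p(X)]\le\Gamma .$$

*Step 1: a path of environments.* Keep the feature distribution, and define $P_0$ by $Q_0(\cdot\mid x,\pi(x))=\delta_0$ and

$$Q_0(\cdot\mid x,a)=\frac{Q(\cdot\mid x,a)+(p-\mu_*/2)\,\delta_1+(p+\mu_*/2)\,\delta_{-1}}{1+2p}\qquad\text{for }a\ne\pi(x),\tag{5.9}$$

where $\delta_r$ is the point mass at $r$. Its means are $(\mu_a-\mu_*)/(1+2p)$ for all $a$. As $\operatorname{col}(D)$ contains the constants, $P_0\in\mathcal P$. Hence $P_t=tP+(1-t)P_0\in\mathcal P$ for $t\in[0,1]$. By construction,

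$$\|P-P_0\|_1\le4\,\mathbb E[p(X)],\qquad P\le(1+2p)P_0\ \text{ on }\{Y=0\},\qquad P_t=tP\ \text{ on }\{Y\neq0\}.\tag{5.10}$$

From now on $0<t\le1/\Gamma\le1/2$. We have $\operatorname{Var}_t(S)\le t\Lambda_0(P)/\varepsilon^2\le\Gamma t/\varepsilon$. Safety says $\operatorname{Var}_t(S+U)\le(1+\eta)\operatorname{Var}_t(S)$. Expanding the left side, and separately using the triangle inequality, we get

$$\mathbb E_t[U^2]\le2\,|\mathbb E_t[US]|+\eta\Gamma t/\varepsilon,\qquad \mathbb E_t[U^2]\le5/\varepsilon .\tag{5.11}$$

*Step 2: a covariance identity.* Define the signed measures

$$\nu(dr\mid x,\pi(x))=\frac{r\,Q(dr\mid x,\pi(x))-\mu_*\delta_0(dr)}{\widetilde\pi_*},\qquad \nu(\cdot\mid x,a)=\frac{s_*(\delta_1-\delta_{-1})}{2\widetilde\pi_*}\quad\text{for }a\ne\pi(x).$$

Each has total mass zero and first moment $s_*/\widetilde\pi_*$, which does not depend on $a$.

Under $P_t$, the reward $0$ has conditional probability at least $1/2$ at the target action. At the other actions, the rewards $\pm1$ each have conditional probability at least $p/12$. The density of $\nu$ with respect to the reward law of $P_t$ is therefore $Y/t+g$, where

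$$g=0\text{ on }\{Y\ne0\},\qquad |g|\le6/\varepsilon,\qquad \mathbb E_t|g|\le\mathbb E[p(X)]/\varepsilon .$$

It follows that $(1+h(Y/t+g))P_t\in\mathcal P$ for small $|h|$. The mean of $U$ in this environment is a polynomial in $h$ that vanishes identically. Its linear coefficient gives

$$\mathbb E_t[US]=-t\,\mathbb E_t\Big[U\sum_ig(Z_i)\Big].\tag{5.12}$$

*Step 3: a recursion.* Let $t'=\Gamma t^2\le t$ and $\ell=dP_t/dP_{t'}$. Since $|P-P_0|\le P_{t'}/t'$, (5.10) implies

$$\mathbb E_{t'}[\ell^2]-1\le\frac{t^2}{t'}\,\|P-P_0\|_1\le\frac1n .$$

On $\{Y=0\}$ we have $P_t\le2P_0\le4P_{t'}$, so $\ell\le4$ there. Hence

$$\mathbb E_{t'}[\ell^2|g|]\le4\,\mathbb E_t|g|\le\frac{\Gamma}{n\varepsilon},\qquad \mathbb E_{t'}[\ell^2g^2]\le\frac{6\Gamma}{n\varepsilon^2}.$$

By independence,

$$\mathbb E_{t'}\Big[\Big(\sum_ig(Z_i)\Big)^2\prod_i\ell(Z_i)^2\Big]\le e\,\frac{6\Gamma+\Gamma^2}{\varepsilon^2}\le C\Gamma^2 .$$

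Change the measure in (5.12) to $P_{t'}$ and apply the Cauchy–Schwarz inequality. This gives $|\mathbb E_t[US]|\le C\Gamma t\,\mathbb E_{t'}[U^2]^{1/2}$. In terms of $\varphi(\lambda)=\mathbb E_{\lambda/\Gamma}[U^2]$, (5.11) becomes

$$\varphi(\lambda)\le C_0\lambda\big(\sqrt{\varphi(\lambda^2)}+\eta\big),\qquad\varphi(\lambda)\le C_0\qquad\text{for }0<\lambda\le1,\tag{5.13}$$

with a constant $C_0=C_0(\varepsilon)\ge1$.

*Step 4: iteration.* Let $k=\lceil(1-\delta/2)L\rceil$ and $\lambda_j=\eta^{2^{j-k}}$ for $0\le j\le k$. We show by downward induction that

$$\varphi(\lambda_j)\le4C_0^2\,\lambda_j^{k-j}.$$

For $j=k$ this follows from the second bound in (5.13). For $j<k$ we have $\lambda_{j+1}=\lambda_j^2$ and $\eta=\lambda_j^{2^{k-j}}\le\lambda_j^{k-j-1}$. So (5.13) and the induction hypothesis give $\varphi(\lambda_j)\le C_0(2C_0+1)\lambda_j^{k-j}$, as required. In particular,

$$\varphi(\lambda_0)\le4C_0^2\lambda_0^k,\qquad \lambda_0=\exp(-2^{L-k})\le\exp(-2^{\delta L/2-1}).$$

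*Step 5: return to $P$.* Let $E$ be the event that at most $k-1$ of the $Y(Z_i)$ are non-zero and that $\sum_ip(X_i)\le\Gamma$. By (5.10), the likelihood ratio of the sample under $P$ against $P_{\lambda_0/\Gamma}$ is at most $(\Gamma/\lambda_0)^{k-1}e^{2\Gamma}$ on $E$. Consequently,

$$\mathbb E_P[U^2\mathbf 1_E]\le4C_0^2\,\Gamma^{k-1}e^{2\Gamma}\exp(-2^{\delta L/2-1})\le C_\delta e^{-L},$$

because $\Gamma^{k-1}e^{2\Gamma}\le e^{CL\log(2L)}$. By (5.1), $\mathbb P_P(E^c)\le2e^{-\delta^2L/8}$.

The centered sum $\bar S=S-nV$ has $\mathbb E_P[\bar S^2]\le L/\varepsilon^2$. Its summands are bounded by $2/\varepsilon$, so $\mathbb E_P[\bar S^4]\le CL^2$. Using $(\bar S+U)^2\ge\mathbf 1_E(\bar S^2+2\bar SU)$, we conclude that

$$n^2\operatorname{Var}_P(T)\ge\mathbb E_P[\bar S^2]-\sqrt{\mathbb E_P[\bar S^4]\,\mathbb P_P(E^c)}-2\sqrt{\mathbb E_P[\bar S^2]\,\mathbb E_P[U^2\mathbf 1_E]} .$$

Both subtracted terms are exponentially small in $L$. $\square$

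### 5.3 Optimality

Let $\bar p(P)=\mathbb P(A=\pi(X),R\ne0)$. Combining the three theorems gives the following statements.

**Corollary 5.3.** *Assume a common logging policy.*

*(a) If $L\ge C$, every $\eta$-safe estimator satisfies*
$$\sup_{P\in\mathcal P}\big[\operatorname{Var}_P(T)-\operatorname{Var}_P(\widehat V_{{\rm K}^*})\big]\ge c\,\min\{L,n\}/n^2 .$$
*Thus, for $L\le n$, the term $L/n^2$ in Theorem 4.2 has optimal order.*

*(b) An unbiased estimator that is never worse than $\widehat V_{\rm IPS}$ equals it almost surely, for all $P\in\mathcal P$.*

*(c) Let $n^{-1}\log_2\log(1/\eta_n)\to\rho\in[0,\infty]$. There is a sequence of $\eta_n$-safe estimators with $n\operatorname{Var}_P(T_n)\to v^{\rm eff}$ whenever $\bar p(P)>\rho$. Every sequence of $\eta_n$-safe estimators has $n\operatorname{Var}_P(T_n)\to v(Y)$ whenever $\bar p(P)<\rho$.*

*(d) A sequence of $\eta_n$-safe estimators with $n\operatorname{Var}_P(T_n)\to v^{\rm eff}$ for all $P\in\mathcal P$ exists if and only if $\log\log(1/\eta_n)=o(n)$.*

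**Proof.** (a) Let $P^\vartheta$ have a single feature value. At every action, let the reward be $\pm1$ with probability $\vartheta/2$ each, and $0$ otherwise. Then $\mu=0$ and $s_a=\vartheta$. With $u=u^{(\pi(x))}$, the weights $e_{\pi(x)}-\varepsilon u/|u|^2$ show that

$$v^{\rm K}\le v(Y)-\varepsilon\vartheta/|u|^2.\tag{5.14}$$

Take $\vartheta=\min\{1,L/(2n)\}$ and apply Theorem 5.2 with $\delta=1/2$. The optimal kernel in $P^\vartheta$ is the naive one, so this loss is not an error of moment estimation.

(b) The average $(T+\widehat V_{\rm IPS})/2$ is $\eta$-safe for all $\eta$. Letting $L\to\infty$ in Theorem 5.2 shows that its variance is at least that of IPS. The parallelogram identity then gives $\operatorname{Var}(T-\widehat V_{\rm IPS})=0$.

(c) By Stone (1977), there are regression estimators that are $L^2$-consistent for all i.i.d. data with Euclidean features and square-integrable responses. Apply one to the responses $R\mathbf 1_{\{A=a\}}/\widetilde\pi(a\mid X)$ and $R^2\mathbf 1_{\{A=a\}}/\widetilde\pi(a\mid X)$. After clipping to $[-1,1]$, this gives consistent estimates $\widehat\mu_a$ and $\widehat s_a$.

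Put $\widehat\sigma_a^2=\max\{\widehat s_a-\widehat\mu_a^2,1/n\}$. Since $(\widehat\sigma_a-\sigma_a)^2\le|\widehat\sigma_a^2-\sigma_a^2|$, Propositions 3.2–3.4 give $n\operatorname{Var}(\widehat V_{\rm PI})\to v^{\rm eff}$ for the augmented scores. As $\Lambda_{1/n}(P)/n\to\bar p(P)$, the first claim follows from Theorem 5.1 and Proposition 3.3. The second follows from safety and Theorem 5.2, because $\Lambda_0(P)=n\bar p(P)$ and $\eta_n\to0$ when $\rho>0$.

(d) Sufficiency is (c) with $\rho=0$. The case $\bar p(P)=0$ is covered by safety, since then $v(Y)=0$. For necessity, pass to a subsequence with $\rho>0$, and use (c) and (5.14) with $0<\vartheta<\min\{1,\rho\}$. $\square$

Finally, we show that without a known reward bound, no guarantee of this kind can be combined with a gain from the regression assumption. Let $\mathcal P_\infty$ consist of all environments that satisfy (iii) and have bounded rewards, with no common bound.

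**Proposition 5.4 (Necessity of a reward bound).** *Assume a common logging policy. Let $T$ be unbiased on $\mathcal P_\infty$, with variance at most a fixed multiple of the IPS variance throughout $\mathcal P_\infty$. Then, for all $P\in\mathcal P_\infty$,*
$$n\operatorname{Var}_P(T)\ge v^{\rm DR}:=\operatorname{Var}(\mu_*(X))+\mathbb E[\sigma_*^2(X)/\widetilde\pi_*(X)].$$
*In particular, $T$ does not improve on IPS in $P^\vartheta$.*

**Proof.** Fix $P$, and let $f=\mu_*-V+\mathbf 1_{\{a=\pi(x)\}}(r-\mu_*)/\widetilde\pi_*$. This function is centered with variance $v^{\rm DR}$. For $a\ne\pi(x)$, replace $Q$ by $(1-y)Q+y(\delta_{\mu_a+M}+\delta_{\mu_a-M})/2$, where $y\in[0,1]$ and $M>0$. The means and the law of $S$ do not change. So the variance of $T$ is bounded uniformly in $y$ and $M$.

Let $\Pi_M(y)$ be the expectation of $(T-V)\sum_if(Z_i)$ in this environment. It is a polynomial in $y$ of degree at most $n$.

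For $y>0$, perturb the environment as follows. Multiply the feature law by $1+h(\mu_*-V)$ and the reward law at the target action by $1+h(r-\mu_*)/\widetilde\pi_*$. At the other actions, add $h\sigma_*^2(\delta_{\mu_a+M}-\delta_{\mu_a-M})/(2M\widetilde\pi_*)$. All conditional means shift by the same amount, so we remain in $\mathcal P_\infty$.

At $h=0$, the value has derivative $v^{\rm DR}$. The log-likelihood of one observation has derivative $f+g$ with $\|g\|_\infty=O(1/(yM))$. Unbiasedness therefore gives $\Pi_M(y)\to v^{\rm DR}$ as $M\to\infty$, for every $y\in(0,1]$. By polynomial interpolation this also holds at $y=0$, where $\Pi_M$ does not depend on $M$. The Cauchy–Schwarz inequality finishes the proof. $\square$

## 6 Application to insurance pricing

In the travel insurance environment of GSW, the reward is a positive margin if the customer buys and zero otherwise. After rescaling it lies in $[0,1]$, and $\Lambda_0$ is the expected number of contracts sold at the price that $\pi$ prescribes. The margins are bounded away from zero, so $\Lambda_{1/n}=\Lambda_0$ for large $n$. Under the regression assumption, Theorems 4.2 and 5.1 apply directly.

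An insurer may only ask for safety on the submodel $\mathcal P_+$ of non-negative rewards. For the quadratic basis used by GSW, this does not change the threshold.

**Proposition 6.1 (Non-negative rewards).** *Suppose that, for every action, $\operatorname{col}(D)$ contains a vector that vanishes at this action and is positive at all others. Then Theorem 5.2 and Corollary 5.3 hold with $\mathcal P$ replaced by $\mathcal P_+$, including in the definition of safety. The constants may now also depend on $D$.*

**Proof.** Scale these vectors so that their positive entries lie in $[2,K-1]$ for some constant $K$. Let $y=y(x)$ be the one that vanishes at $\pi(x)$. For $a\ne\pi(x)$, replace (5.9) and $\nu$ by

$$Q_0(\cdot\mid x,a)=\frac{Q(\cdot\mid x,a)+(py_a-\mu_*)\,\delta_1+(Kp-py_a+\mu_*)\,\delta_0}{1+Kp},\qquad \nu(\cdot\mid x,a)=\frac{s_*(\delta_1-\delta_0)}{\widetilde\pi_*}.$$

Both masses added in the numerator are at least $p$. The mean vector has entries $(\mu_a-\mu_*+py_a)/(1+Kp)$, so it lies in $\operatorname{col}(D)$. The relations (5.10) hold with $2K$ in place of $4$ and $1+Kp$ in place of $1+2p$. Further, $|g|\le2(1+K)/\varepsilon$ and $\mathbb E_t|g|\le2\mathbb E[p(X)]/\varepsilon$, while $\ell\le2(1+K)$ on $\{Y=0\}$.

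With $\Gamma=2KL/\varepsilon$, and $e^{K\Gamma}$ in place of $e^{2\Gamma}$, the proof of Theorem 5.2 changes only in its constants. In Corollary 5.3, let $P^\vartheta$ have Bernoulli($\vartheta$) rewards, for which (5.14) remains true. $\square$

For a quadratic basis, the squared distance to a given price provides the required vector.

The threshold also holds for classical off-policy evaluation with non-negative rewards and no regression assumption. There $D$ is square and invertible, and the augmented score is the usual doubly robust score. Assumption (iv) fails, but the proof of Theorem 5.1 uses it only to find a bounded centered $G$ with $Y_1G\ge Y_1^2$. On $\mathcal P_+$, after enlarging $B$, we can take

$$G(x,a,r)=\frac1\varepsilon\Big(\frac{\mathbf 1_{\{a=\pi(x)\}}}{\widetilde\pi_1(a\mid x)}-1\Big).$$

The proof of Theorem 5.2 and its modification above do not use (iv). Bernoulli($\vartheta$) rewards at a single feature value give $v(Y)-v^{\rm eff}=\vartheta^2(1/\widetilde\pi_*-1)>0$. Hence parts (b)–(d) of Corollary 5.3 hold in this setting as well.

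## 7 Conclusion

The oracle kernel of GSW is optimal among kernels and never worse than IPS. We have shown that a computable estimator can match this oracle up to the moment estimation error, or attain the smaller efficiency bound, while never exceeding the IPS variance by more than a factor $1+\eta$. The tolerance may be as small as $\exp(-e^{o(n)})$, and no smaller. For a given environment, the decisive quantity is the expected number of sales at the target price, compared with $\log_2\log(1/\eta)$.

Some questions remain. We do not know whether the term $\log n$ in Theorem 5.1 is needed; for kernel scores, Theorem 4.2 avoids it. Our lower bounds assume a common logging policy, and with several logging policies, pooling the propensities offers a further source of improvement (Agarwal et al., 2017). Finally, apart from the threshold itself, the constants are not optimized, and their calibration on insurance data is left for future work.
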